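# Chaining-Free Subnetworks of Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many nodes of an asymmetric network can be retained if a quasi-dendrogram is to represent their dissimilarities within a constant factor. For metric spaces, the nonlinear Dvoretzky theorem retains $n^{1-\varepsilon}$ of $n$ nodes. We show that no polynomial bound survives the loss of symmetry, even under the triangle inequality, and we find the rate that replaces it. For every sufficiently large constant distortion, the worst-case answer over networks of polynomially bounded aspect ratio is
$$\exp\big((\log n)^{2/3+o(1)}\big).$$
The upper bound holds against every quasi-clustering method and remains subpolynomial for all distortions $o(\log n/\log\log n)$. The lower bound is attained by directed single linkage on a suitable subset.

## 1. Introduction

A hierarchical quasi-clustering method summarizes an asymmetric network by a quasi-dendrogram, which records the clusters at each resolution and the influences between them. Carlsson et al. (2014) introduced these methods, identified their outputs with quasi-ultrametrics, and proved that two axioms single out directed single linkage (DSL). They also pointed to its likely weakness, a directed chaining effect: a sequence of short links can make one node influence another that is far away. They left open how to overcome this effect.

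For symmetric data, a standard remedy is to discard some nodes before applying single linkage (Wishart, 1969; Chaudhuri & Dasgupta, 2010). How many nodes can be kept in the worst case is the ultrametric form of the nonlinear Dvoretzky problem of Bourgain et al. (1986). Bartal et al. (2005) proved that polynomially many nodes can be kept at every distortion $D>2$. Mendel & Naor (2007) obtained the optimal form $n^{1-O(1/D)}$, and Naor & Tao (2012) the bound $n^{1-2e/D}$.

Less is known for asymmetric data. The closest work is that of Mémoli et al. (2016) on random embeddings into quasi-ultrametrics. They obtain polylogarithmic distortion for bounded treewidth, and they derive a polynomial lower bound in general from a construction of Chuzhoy & Khanna (2009). Those results concern embeddings of all the nodes. To our knowledge, the subset problem has not been studied before.

This paper shows that the directed problem has a different answer. We first express it in terms of chains (Section 3). We then construct networks in which chaining persists on every subset of more than $\exp(O((\log n)^{2/3}))$ nodes (Section 3.1). Next we introduce two ways of assembling subsets without creating chaining (Section 3.2), and use them to show that the exponent $2/3$ is optimal (Section 3.3). Consequences for quasi-clustering are drawn in Section 4. The longer proofs are collected in the supplementary material.

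## 2. Preliminaries

A *quasi-metric network* $(X,d)$ is a finite set with a function $d:X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal and satisfies $d(x,z)\le d(x,y)+d(y,z)$. Symmetry is not required. All networks below are of this kind. The *aspect ratio* is the largest value of $d$ divided by its smallest positive value. Logarithms are in base 2.

A *chain* is a sequence $[x_0,\dots,x_l]$ of nodes. Its *cost* is $\max_i d(x_i,x_{i+1})$. It has *stretch at most $D$* if $d(x_0,x_l)$ is at most $D$ times its cost.

A *quasi-ultrametric* is a quasi-metric $u$ with $u(x,z)\le\max(u(x,y),u(y,z))$. In the equivalent quasi-dendrogram, $x$ influences $y$ at resolution $\delta$ when $u(x,y)\le\delta$. Applied to $S\subseteq X$, DSL outputs the quasi-ultrametric $\tilde u^*_S$ whose value at $(x,y)$ is the least cost of a chain in $S$ from $x$ to $y$.

## 3. Chaining-free subnetworks

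**Definition 1.** A set $S\subseteq X$ is *$D$-faithful* if some quasi-ultrametric $u$ on $S$ satisfies $u\le d\le Du$. We call $D$ the *distortion*.

On such a set, a dissimilarity of at most $\delta$ produces influence at resolution $\delta$, and influence at resolution $\delta$ certifies a dissimilarity of at most $D\delta$. The classical maximality property of single linkage (Jardine & Sibson, 1971) carries over and shows that no method has smaller distortion than DSL.

**Proposition 1.** *A set $S$ is $D$-faithful if and only if every chain in $S$ has stretch at most $D$. In that case one may take $u=\tilde u^*_S$.*

**Proof.** If $u\le d\le Du$, a chain of cost $\gamma$ from $x$ to $y$ gives $u(x,y)\le\gamma$, so $d(x,y)\le D\gamma$. Conversely, the bound on stretch gives $\tilde u^*_S\le d\le D\tilde u^*_S$. ∎

Let $R(n,D)$ be the largest integer such that every network with $n$ nodes and aspect ratio at most $n$ has a $D$-faithful subset of that size. Our main result is the following.

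**Theorem 1.** *There is an absolute constant $D_0$ such that, for every fixed $D\ge D_0$,*
$$\log R(n,D)=(\log n)^{2/3+o(1)} .$$
*The same holds if the bound $n$ on the aspect ratio is replaced by $2^K$, for any $K$ with $\log n\le K\le 2^{(\log n)^{o(1)}}$.*

Theorem 1 follows directly from Theorems 2 and 3 below.

### 3.1. Networks in which chaining persists

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $n\ge2$, $D\ge1$ and $M=\lfloor D\rfloor+1$. There is a network with $n$ nodes in which the aspect ratio and the size of every $D$-faithful subset are at most*
$$2^{\,c\,(M\log M)^{1/3}(\log n)^{2/3}} .$$

The nodes of this network are the leaves of an ordered $L$-ary tree. At every level, each node receives a random label from an expander of large girth. Forward dissimilarities are determined by the labels at the level where two nodes separate. A faithful set must then either use few branches at a level or concentrate on few labels, and it cannot concentrate at many levels.

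Bartal et al. (2005) also use compositions and expanders for upper bounds. In their compositions, distances decrease with depth. Asymmetry allows them to increase with depth, so that the labels at a level can depend on the whole node without creating shortcuts.

### 3.2. Clean families and towers

Fix $C=8000$ and $D_0=144C^3$. We do not optimize constants. We work with families of nonempty sets called *blocks*. A *transversal* consists of one node from each block.

**Definition 2.** A family of disjoint blocks is *clean* if every chain in their union that meets at least two blocks has stretch at most $D_0$.

The second structure tolerates arbitrary short links in one direction. Its blocks $B_w$ are indexed by $w\in\{0,1\}^m$. For a shorter string $v$, we write $B_v$ for the union of the blocks whose index begins with $v$.

**Definition 3.** A *frame* of depth $m$ and constant $c$ consists of such blocks, not necessarily disjoint, and numbers $0<\tau_v\le\beta_v$ for $|v|<m$, such that
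$$d(x,y)\le c\,\tau_v,\qquad d(y,x)\le c\,\beta_v\qquad(x\in B_{v0},\ y\in B_{v1}).$$
Let $w\ne w'$ have longest common prefix $v$. The *floor* of $(w,w')$ is the largest of the following numbers, or $0$ if there are none:

- $\tau_u$, for each proper prefix $u$ of $v$;
- $\beta_v$, if $w$ begins with $v1$.

A pair $(x,y)\in B_w\times B_{w'}$ is *short* if $d(x,y)$ is below this floor. A *tower* is a frame of constant $C$ with no short pairs.

The blocks of a tower are disjoint, and those with a given prefix form a tower. Clean families and towers keep their property when blocks are replaced by nonempty subsets.

Call an ordered pair $(A,B)$ of disjoint sets *$c$-uniform* if the largest value of $d$ on $A\times B$ is at most $c$ times the smallest.

**Proposition 2.**

*(i) A transversal of a clean family is $D_0$-faithful. Replacing each block by a clean family inside it gives a clean family.*

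*(ii) A transversal of a tower is $2C$-faithful.*

*(iii) A family is clean if all ordered pairs of distinct blocks are $6C$-uniform and some transversal is $2C$-faithful.*

### 3.3. Existence of large faithful subsets

**Theorem 3.** *There is an absolute constant $c$ such that the following holds for all large $n$ and all integers $2\le K\le 2^{(\log n)^{1/5}}$. Every network with $n$ nodes and aspect ratio at most $2^K$ has a $D_0$-faithful subset $S$ with*
$$\log|S|\ \ge\ \Big(\frac{\log n}{\log K}\Big)^{2/3}2^{-c\sqrt{\log\log n}} .$$

Scale $d$ so that its positive values lie in $[1,2^K]$. Put $\kappa=2^{16}K^3$ and fix an integer $\lambda\ge2$.

**Definition 4.** Every nonempty set is a *$0$-scaffold*. A set is an *$(r+1)$-scaffold* if it contains a clean family of $2^\lambda$ blocks or a tower of depth $\lambda$, all of whose blocks are $r$-scaffolds.

Supersets of $r$-scaffolds are $r$-scaffolds, so every $(r+1)$-scaffold is an $r$-scaffold. By shrinking blocks, every $r$-scaffold contains one with $2^{\lambda r}$ nodes.

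**Proposition 3.** *For $0\le r\le\lambda$, every set of at least $\kappa^{160\lambda^2r}$ nodes is an $r$-scaffold.*

A scaffold need not be faithful, because chains can combine short links from nested towers. The next result repairs this at a small loss.

**Proposition 4.** *If $\lambda$ exceeds both a sufficiently large absolute constant and $18\log(2K)$, then every $\lambda$-scaffold has a $D_0$-faithful subset $S$ with*
$$\log|S|\ge\frac{\lambda^2}{288\cdot16^{\sqrt{\log\lambda}}}.$$

**Proof of Theorem 3.** Take $\lambda=\lfloor(\log n/(160\log\kappa))^{1/3}\rfloor$. By Proposition 3, $X$ is a $\lambda$-scaffold. Since $\log\kappa\le19\log K$, we have $\lambda=\Omega((\log n/\log K)^{1/3})=\Omega((\log n)^{4/15})$. Thus Proposition 4 applies for large $n$ and gives the bound. ∎

**Remark 1 (Origin of the exponent).** Ignore factors of $\log K$. Proposition 3 rests on an alternative: we can either double the number of blocks while losing a factor $2^{O(\lambda)}$ in their size, or multiply it by $2^\lambda$ while losing $2^{O(\lambda^2)}$. In both cases, reaching $2^{\lambda^2}$ blocks costs $2^{O(\lambda^3)}$. In the network of Theorem 2, these options correspond to using few branches and to concentrating on few labels.

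## 4. Applications

Consider any procedure that discards nodes, by density or by any other rule, and returns a quasi-dendrogram of distortion $D$ on the rest. If $D=o(\log n/\log\log n)$, Theorem 2 gives a network on which it retains only $n^{o(1)}$ nodes. This holds regardless of the procedure's axioms or running time. Weakening the axioms of Carlsson et al. (2014) therefore cannot restore the guarantee available for symmetric data.

Using several quasi-dendrograms does not help much. Repeated use of the Naor–Tao bound partitions any metric space into $O(n^\varepsilon\log n)$ sets that are $O(1/\varepsilon)$-faithful. At any fixed distortion, the networks of Theorem 2 require $n^{1-o(1)}$ sets.

On the positive side, Theorem 3 applies to the hop distance of every strongly connected directed graph. It also applies to every quasi-metric whose values are integers with polylogarithmically many bits. In each case DSL has constant distortion on some set of $\exp((\log n)^{2/3-o(1)})$ nodes.

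## 5. Conclusion

We showed that the nonlinear Dvoretzky theorem has no polynomial analogue for quasi-dendrograms, and that the correct rate at large constant distortion is $\exp((\log n)^{2/3+o(1)})$. Our lower bound uses a mild restriction on the aspect ratio, and we do not know whether it can be removed. The least admissible $D_0$, and the distortion at which polynomial subsets first appear, also remain open.

## A. Supplementary Material

### A.1. Proof of Theorem 2

The labels come from the following graph, obtained by the deletion method of Erdős (1959).

**Lemma 1.** *For integers $M,q\ge2$ there is a graph $G$ on $m$ vertices, with $\log m=O(M\log(Mq))$, that has the following property. For any vertex sets $V_0,\dots,V_M$ of size at least $m/q$, there is a path $b_0,\dots,b_M$ with $b_i\in V_i$ and $\operatorname{dist}_G(b_0,b_M)=M$.*

**Proof.** Put $Q=8(M+1)q$, $\Delta=4Q^2$, $N=\Delta^{2M+1}$ and $a=N/Q$. Take a random graph on $N$ vertices with edge probability $\Delta/N$.

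The probability that some two disjoint $a$-sets have no edge between them is at most $3^Ne^{-4N}<1/2$. The expected number of cycles of length at most $2M$ is at most $\Delta^{2M}\le N/4$. Hence some outcome has no such pair of sets and at most $N/2$ such cycles. Delete a vertex from each of these cycles to obtain $G$, with $N/2\le m\le N$.

Each $V_i$ has at least $4(M+1)a$ vertices, so we can choose disjoint sets $V_i'\subseteq V_i$ of size $2a$. Let $W_M=V_M'$, and let $W_i$ consist of the vertices of $V_i'$ with a neighbor in $W_{i+1}$. If $|W_{i+1}|\ge a$, then $|V_i'\setminus W_i|<a$, so $|W_i|\ge a$. This gives a path through all the $V_i'$. It is a shortest path because the girth exceeds $2M$. ∎

*The network.* Let $L\ge3$, and order $X=\{1,\dots,L\}^k$ lexicographically. Put $n'=L^k$. Choose labels $\xi_j(x)\in V(G)$ independently and uniformly, for $x\in X$ and $1\le j\le k$. Put $\rho=\min(M,\max(1,\operatorname{dist}_G))$. If $x<y$ first differ in position $j$, define
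$$d(x,y)=M^{j-1}\rho(\xi_j(x),\xi_j(y)),\qquad d(y,x)=M^k .$$
The positive values of $d$ lie in $[1,M^k]$.

We check $d(x,z)\le d(x,y)+d(y,z)$ for distinct nodes. Unless $x<y<z$, one term on the right equals $M^k$. If $x<y<z$, let $(x,y)$ and $(y,z)$ first differ in positions $i$ and $i'$. Then $(x,z)$ first differ in position $j=\min(i,i')$. If $i=i'$, use the triangle inequality for $\rho$. Otherwise one term on the right is at least $M^j\ge d(x,z)$.

*Choice of labels.* For $S\subseteq X$ and a nonempty prefix $v$, let $S_v$ be the set of nodes of $S$ that begin with $v$. Call $v$

- *large* if $|S_v|\ge2m$;
- *rich* if $\xi_{|v|}$ takes at least $m/q$ values on $S_v$;
- *costly* if it is large and not rich.

Put $r=\lceil6\log n'/\log q\rceil$. We claim that, with positive probability, every $S$ satisfies
$$\sum_{v\text{ costly}}|S_v|\le r|S|.\tag{1}$$

Fix $S$ of size $s\ge1$ and a family $F$ of large prefixes with $\sum_{v\in F}|S_v|>rs$. A large prefix fails to be rich with probability at most $2^mq^{-|S_v|}\le q^{-|S_v|/2}$. Distinct prefixes involve disjoint sets of random variables. Hence all members of $F$ are costly with probability at most $q^{-rs/2}\le(n')^{-3s}$. There are at most $(n')^s2^{ks}\le(n')^{2s}$ choices of $(S,F)$, and $\sum_{s\ge1}(n')^{-s}<1$. This proves the claim. Fix labels for which (1) holds.

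*Faithful sets are small.* Let $S$ be $D$-faithful. No prefix, including the empty one, has $M+1$ rich children. Otherwise, applying Lemma 1 to their label sets in increasing order gives a chain in $S$ of cost $M^{j-1}$, where $j$ is the length of those children. Its endpoints are at dissimilarity $M^j$, contrary to $M>D$.

By (1), at least half of the nodes of $S$ have at most $2r$ costly prefixes. Assign each of these nodes to its shortest nonempty prefix that is not large. Fewer than $2m$ nodes are assigned to any prefix.

All nonempty proper prefixes of an assigned prefix are rich or costly. To specify an assigned prefix of length $j+1$, first choose which of its first $j$ positions are costly. There are then at most $L$ choices at each costly position and at the last position, and at most $M$ at each other position. This gives at most $(2M)^jL^{2r+1}$ prefixes. Summing over $j<k$,
$$|S|\le4m\,(2M)^kL^{2r+1}.\tag{2}$$

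*Parameters.* Put $\ell=\log n$ and $\sigma=(\ell^2M\log M)^{1/3}$. If $\sigma\ge\ell$, the network with all dissimilarities equal proves the theorem. Otherwise $M\log M\le\sigma\le\ell$. Take
$$L=\lceil2^{\ell\log M/\sigma}\rceil,\qquad q=\lceil2^{\sigma/M}\rceil,\qquad k=\lceil\ell/\log L\rceil .$$
Then $\log L=O(\sigma)$, $n'\ge n$ and $\log n'=O(\ell)$. Each of $\log m$, $k\log(2M)$ and $r\log L$ is $O(\sigma)$. Thus both (2) and the aspect ratio are $2^{O(\sigma)}$. Restricting to any $n$ nodes completes the proof. ∎

### A.2. Proof of Proposition 2

(i) The first statement follows from Proposition 1. For the second, a chain that meets two new blocks either meets two old blocks or stays within one old block. Its stretch is at most $D_0$ in both cases.

(ii) Take a chain of cost $\gamma>0$ in the transversal, with consecutive nodes distinct. Let $v$ be the longest common prefix of the indices of its nodes.

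If some link goes from $B_{v1}$ to $B_{v0}$, then $\tau_v\le\beta_v\le\gamma$, and all dissimilarities within $B_v$ are at most $2C\gamma$.

Otherwise the chain starts in $B_{v0}$ and ends in $B_{v1}$. If it has a link within one side, then $\tau_v\le\gamma$, and its endpoints are at dissimilarity at most $C\gamma$. If it has none, it is a single link.

(iii) Take a chain of cost $\gamma$ whose endpoints lie in different blocks. Replacing each node by the representative of its block gives a chain of cost at most $6C\gamma$. So the original endpoints are at dissimilarity at most $6C\cdot2C\cdot6C\gamma=72C^3\gamma$. If the endpoints share a block and the chain visits another block, cut it there and apply this bound twice. ∎

### A.3. Proof of Proposition 3

An ordered pair $(x,y)$, possibly with $x=y$, is *$t$-close* if $d(x,y)\le t$.

Let $Z$ be a set, and let $N\ge|Z|$ and $\delta\in(0,1)$ satisfy $\delta^3N\ge2$. For $t>0$ and distinct $q,p\in Z$, define the *cell*
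$$I(q,p)=\{x\in Z:\ d(q,x)\le t,\ d(x,p)\le t\}.$$
Let $\Gamma(Z,t,\delta,N)$ be the directed graph on $Z$ with an arc $(q,p)$ whenever $|I(q,p)|\ge\delta^3N/2$. Every arc satisfies $d(q,p)\le2t$.

We use the theorem of Gallai (1968) and Roy (1967): a directed graph with no directed path on $H$ vertices has a proper coloring with fewer than $H$ colors.

**Lemma 2.** *Suppose that $A\subseteq Z$ has at least $2H\delta N$ nodes and contains no path of $\Gamma(Z,t,\delta,N)$ on $H$ vertices. Then $A$ has a subset of size at least $|A|/(4H)$ with at most $\delta N^2$ pairs that are $t$-close.*

**Proof.** Take an independent set $J\subseteq A$ with $|J|\ge|A|/H$. For $x\in J$, let $\mathrm{in}(x)$ and $\mathrm{out}(x)$ count the $t$-close pairs in $J$ that end and start at $x$. Counting triples $(q,x,p)$ by their ends gives
$$\sum_{x\in J}\mathrm{in}(x)\,\mathrm{out}(x)\le\tfrac12\delta^3N^3+N^2\le\delta^3N^3 ,$$
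where the term $N^2$ accounts for $q=p$. So both counts exceed $\delta N$ for at most $\delta N\le|J|/2$ nodes. Hence one of the two counts is at most $\delta N$ on a set of at least $|J|/4$ nodes. This is the required subset. ∎

A *split* of constant $c$ and error $E$ consists of two sets $A,B$, called its *parts*, and numbers $0<\tau\le\beta$ such that:

*(S1) Upper bounds.* $d(a,b)\le c\tau$ and $d(b,a)\le c\beta$ for all $a\in A$, $b\in B$.

*(S2) Sparsity.* Each part contains at most $E$ pairs that are $\tau$-close.

*(S3) Backward bound.* Either $d(b,a)\ge\beta$ for all $a\in A$, $b\in B$, or else $A=B$ and $\beta=\tau$.

A *nested split* of depth $0$ is a set. One of depth $m$ is a split with a nested split of depth $m-1$ inside each part. If all its splits have constant $c$ and error $E$, it gives a frame of constant $c$ with at most $mE$ short pairs in each $B_w\times B_{w'}$. Indeed, a floor is a maximum of at most $m$ numbers, and by (S2) and (S3) each is violated by at most $E$ pairs.

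**Lemma 3.** *Let $\delta^3N\ge2$ and $\kappa\delta N\le|Z|\le N$. Then $Z$ contains one of the following:*

*(a) a clean family of two blocks, each of size at least $\delta^3N/2$;*

*(b) a split of constant $C/4$ and error $\delta N^2$, with parts of size at least $|Z|/\kappa$.*

**Proof.** Put $H=48K$ and $\Gamma_t=\Gamma(Z,t,\delta,N)$. For $t=1,2,4,\dots,2^K$ in turn, remove from the remaining nodes a maximal collection of disjoint paths of $\Gamma_t$ on $H$ vertices. Since $\Gamma_{2^K}$ is complete, fewer than $H$ nodes survive. So for some $t$, the set $P$ removed at stage $t$ has $|P|\ge|Z|/(4K)$.

By maximality at the preceding stage, $P$ contains no path of $\Gamma_{t/2}$ on $H$ vertices. This also holds when $t=1$, since $\Gamma_{1/2}$ has no arcs. Put $T=200t$, and for $p\in P$ let
$$P^-(p)=\{x\in P:d(x,p)\le T\},\qquad P^+(p)=\{x\in P:d(p,x)\le T\}.$$

*Case 1: for some $p$, both sets have at least $|P|/32$ nodes.* Remove $p$ from both and sort the other nodes into $K$ dyadic classes. This gives $A_0\subseteq P^-(p)$ and $B_0\subseteq P^+(p)$, each of size at least $|P|/(64K)\ge|Z|/(256K^2)$, and numbers $\alpha,\alpha'$ with
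$$d(p,a)\in[\alpha,2\alpha]\quad(a\in A_0),\qquad d(b,p)\in[\alpha',2\alpha']\quad(b\in B_0).$$
Put $\tau=t/2$. Lemma 2 gives $A\subseteq A_0$ and $B\subseteq B_0$ of size at least $|Z|/\kappa$ that satisfy (S2). Let $\eta=\max(\alpha,\alpha')$.

If $\eta\ge2T$, the triangle inequality gives $d(a,b)\le2T$ and
$$\eta/2\le\eta-T\le d(b,a)\le4\eta$$
for $a\in A$, $b\in B$. So $(A,B,\tau,\eta/2)$ is the required split.

If $\eta<2T$, all dissimilarities in $A$ are at most $T+2\alpha\le5T=2000\tau$. So $(A,A,\tau,\tau)$ is the required split.

*Case 2: there is no such $p$.* Call $(p,b)\in P^2$ *far* if $d(p,b)>T$ and $d(b,p)>T$. There is a set $P'\subseteq P$ with $|P'|\ge|P|/2$ on which the same one of $P^-(p),P^+(p)$ has fewer than $|P|/32$ nodes. At most $2|P'||P|/32\le|P'|^2/8$ pairs in $P'$ are not far. Hence at least $\frac7{32}|P|^2$ pairs are far.

Call $(p,b)\in P^2$ *smooth* if $p$ has a successor $p'$ on its path and
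$$d(p',b)+100t\le2\big(d(p,b)+100t\big),$$
$$d(b,p)+100t\le2\big(d(b,p')+100t\big).$$
Fix $b$ and let $p$ move along one path. Consider the quantities $\log(d(p,b)+100t)$ and $-\log(d(b,p)+100t)$. Each stays in an interval of length $K$. Since $d(p,p')\le2t$, each decreases by at most $\log1.02<1/32$ per step. So each increases by more than $1$ on at most $K+H/32$ steps.

Therefore at most $1+2K+H/16\le H/8$ nodes of the path fail to form a smooth pair with $b$. It follows that at least $\frac3{32}|P|^2$ pairs are both far and smooth. Fix $p$ that forms such a pair with at least $|P|/16$ nodes $b$.

Let $I=I(p,p')$, so that $|I|\ge\delta^3N/2$. For $x\in I$,
$$d(p,b)-t\le d(x,b)\le d(p',b)+t,$$
$$d(b,p')-t\le d(b,x)\le d(b,p)+t .$$
When $(p,b)$ is far and smooth, these imply
$$\tfrac12d(p,b)\le d(x,b)\le3d(p,b),\qquad\tfrac15d(b,p)\le d(b,x)\le2d(b,p).$$
In particular $b\notin I$. Sort these nodes $b$ by the dyadic classes of $d(p,b)$ and $d(b,p)$. We obtain a set $B$ of size at least $|P|/(16K^2)\ge\delta N$ such that $(I,B)$ and $(B,I)$ are $20$-uniform. Any two nodes form a $1$-faithful set, so Proposition 2(iii) gives (a). ∎

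Taking $\delta$ very small in Lemma 3 makes outcome (a) too expensive. The next lemma reduces the error in a different way. Either the error becomes much smaller at little cost, or the remaining close pairs yield an entire tower.

**Lemma 4.** *Let $N_0\ge\kappa^{160\lambda^2}$ and $\delta_0=\kappa^{-53\lambda^2}$. Every set $W$ with $\kappa^{-26\lambda^2}N_0\le|W|\le N_0$ contains one of the following:*

*(a) a clean family of two blocks, each of size at least $\kappa^{-13\lambda}|W|$;*

*(b) a split of constant $C$ and error $\delta_0N_0^2$, with parts of size at least $\kappa^{-13\lambda}|W|$;*

*(c) a tower of depth $\lambda$, with blocks of size at least $\kappa^{-160\lambda^2}N_0$.*

**Proof.** Put $N=|W|$ and $\delta=\kappa^{-4\lambda}$, so that $\delta^3N\ge2$. Keeping these parameters fixed, apply Lemma 3 to $W$ and then recursively to both parts, for $\lambda+1$ levels. Each set to which it is applied has size at least $\kappa^{-\lambda}N\ge\kappa\delta N$. If a clean family appears, we have (a).

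Otherwise we obtain a split $(A,B,\tau,\beta)$ with a nested split of depth $\lambda$ inside each part. All final blocks have size at least $\mu=\kappa^{-\lambda-1}N$, and $\mu\ge8\delta_0N_0$.

In each final block $Z$, choose a maximal collection of vertex-disjoint arcs of $\Gamma(Z,\tau/4,\delta_0,N_0)$. Call $Z$ *covered* if these arcs cover at least half of it. If $Z$ is not covered, apply Lemma 2 with $H=2$ to its uncovered nodes. This gives a subset of size at least $\mu/16\ge\kappa^{-13\lambda}N$ with at most $\delta_0N_0^2$ pairs that are $(\tau/4)$-close.

Suppose each of the two nested splits has a block that is not covered. We obtain such subsets $A'\subseteq A$ and $B'\subseteq B$. According to the alternative in (S3), either $(A',B',\tau/4,\beta)$ or $(A',A',\tau/4,\tau/4)$ gives (b).

Otherwise, in one of the nested splits, all blocks $B_w$ are covered. In its frame, raise every $\tau_v$ and $\beta_v$ that is below $\tau$ to $\tau$. Every positive floor is now at least $\tau$. By (S2) for the top split, each $B_w\times B_{w'}$ has at most $(\lambda+1)\delta N^2$ short pairs.

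Each block has at least $\mu/4$ chosen arcs. Select one of them, $(q_w,p_w)$, uniformly and independently for each $w$. The probability that $(q_w,p_{w'})$ is short for some $w\ne w'$ is at most
$$\frac{4^\lambda(\lambda+1)\delta N^2}{(\mu/4)^2}=16\cdot4^\lambda(\lambda+1)\kappa^{2-2\lambda}<1 .$$
Fix a selection with no such short pair. Replace each $B_w$ by the cell of its arc, which has at least $\delta_0^3N_0/2\ge\kappa^{-160\lambda^2}N_0$ nodes. For $x$ and $y$ in the cells indexed by $w\ne w'$,
$$d(x,y)\ge d(q_w,p_{w'})-\tau/2 .$$
So $d(x,y)$ is at least half of the floor of $(w,w')$. Halving all $\tau_v$ and $\beta_v$ gives a frame of constant $C/2$ with no short pairs. This proves (c). ∎

We now prove Proposition 3 by induction on $r$, the case $r=0$ being trivial. Let $1\le r\le\lambda$, and let $Y$ have $N_0\ge\kappa^{160\lambda^2r}$ nodes. By induction, every set of at least $\kappa^{-160\lambda^2}N_0$ nodes is an $(r-1)$-scaffold. We may therefore assume that outcome (c) of Lemma 4 never occurs in $Y$.

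Put $\mu_0=\kappa^{-26\lambda^2}N_0$. We claim the following for $0\le i,j\le\lambda$. Every $W\subseteq Y$ with $|W|\ge\kappa^{13\lambda(i+j)}\mu_0$ contains a clean family of $2^i$ blocks, or a nested split of depth $j$, constant $C$ and error $\delta_0N_0^2$. In both cases the blocks have size at least $\mu_0$.

The claim is trivial if $i=0$ or $j=0$. Otherwise apply Lemma 4 and use induction on $i+j$.

- In outcome (a), apply the claim for $(i-1,j)$ to both blocks. Either one yields the nested split, or the two clean families combine by Proposition 2(i).
- In outcome (b), apply the claim for $(i,j-1)$ to both parts. Either one yields the clean family, or the two nested splits combine.

Take $W=Y$ and $i=j=\lambda$. A clean family finishes the proof. Otherwise we have a frame of depth $\lambda$ and constant $C$ with at most $\lambda\delta_0N_0^2=\lambda\kappa^{-\lambda^2}\mu_0^2$ short pairs in each $B_w\times B_{w'}$. We avoid these pairs by the sequential selection used by Erdős & Hajnal (1989).

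Put $s=2^{\lambda^2}$. Discard from each block every node that forms short pairs, in either order, with more than $\mu_0/(4s)$ nodes of some other block. The number discarded from a block is at most
$$2^\lambda\cdot2\lambda\kappa^{-\lambda^2}\mu_0^2\cdot\frac{4s}{\mu_0}\le\frac{\mu_0}4 .$$
Now visit the blocks in turn. In each, choose an $(r-1)$-scaffold of $2^{\lambda(r-1)}$ nodes that forms no short pair with the nodes already chosen. At most $s$ nodes have been chosen, and together they exclude at most $\mu_0/4$ nodes of the current block. So at least $\mu_0/2\ge\kappa^{-160\lambda^2}N_0$ nodes are available, and the choice is possible.

The chosen sets form a tower of depth $\lambda$. Hence $Y$ is an $r$-scaffold. ∎

### A.4. Proof of Proposition 4

The next lemma compares the scales of nested towers. If the inner scales are large, the towers can be joined. If they are small, the inner towers can be used to make part of the outer tower clean.

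**Lemma 5.** *Let $b\ge m$ and $2^m>2K\cdot4^a$. Suppose that each block of a tower of depth $3m$ contains a tower of depth $b$. Then there is a tower of depth $b+m$ or a clean family of $2^a$ blocks, each block of which is a union of blocks of the inner towers.*

**Proof.** For a string $v$ of length $2m$, let $\theta_v$ be the maximum of $\tau_u$ over its proper prefixes $u$. Nodes in distinct outer blocks below $v$ are at dissimilarity at least $\theta_v$ in both directions. We write $\tau'$ for the numbers of the inner towers.

Suppose first that, for every $v$, some inner tower below $v$ has $\tau'_u\ge\theta_v$ for a string $u$ with $|u|<m$. Extend $u$ to length $m$ and take the subtower with that prefix. It has depth $b-m$, and its distinct blocks are at dissimilarity at least $\theta_v$. Put this subtower in place of everything below $v$. All upper bounds and floors are respected, so we obtain a tower of depth $2m+(b-m)=b+m$.

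Otherwise, fix $v$ such that all $2^m$ inner towers below it have $\tau'_u<\theta_v$ whenever $|u|<m$. In such a tower, list the sets indexed by strings of length $m$ in lexicographic order as $U_1,\dots,U_{2^m}$. For $i<i'$, all dissimilarities from $U_i$ to $U_{i'}$ are at most $C\theta_v$.

Consider two of these towers, with lists $(U_i)$ and $(U'_j)$. Let $f(i,j)$ and $F(i,j)$ be the minimum and maximum of $d$ on $U_i\times U'_j$. For $i<i'$ and $j>j'$, the triangle inequality gives
$$F(i,j)\le f(i',j')+2C\theta_v\le3Cf(i',j').$$
Call $(i,j)$ *bad* if $F(i,j)>6Cf(i,j)$. Along a line on which $i+j$ is constant and $i$ increases, $f$ more than doubles from each bad position to the next. All values lie in $[1,2^K]$, so each line has at most $K$ bad positions. There are fewer than $2^{m+1}$ lines. Hence a uniformly random position is bad with probability at most $2K/2^m$.

Take $2^a$ of the inner towers below $v$, and select one set from each list, uniformly and independently. Since $4^a\cdot2K/2^m<1$, some selection makes every ordered pair of selected sets $6C$-uniform. A transversal of these sets is contained in a transversal of the outer tower, so it is $2C$-faithful. By Proposition 2(iii), the selected sets form a clean family. ∎

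Let $\mathcal P(a,b,z)$ denote the following statement: for every $r\ge0$, every $(r+z)$-scaffold contains a clean family of $2^a$ blocks or a tower of depth $b$, whose blocks are $r$-scaffolds. The statement remains true if $a$ or $b$ is decreased. By definition, $\mathcal P(\lambda,\lambda,1)$ holds.

We claim that, for positive integers $a,h$ with $2^{ha}>2K$,
$$\mathcal P(a,\,9ha,\,z)\ \Longrightarrow\ \mathcal P(ha,\,9h^2a,\,4hz).\tag{3}$$
Put $m=3ha$. We prove $\mathcal P(ia,jm,(i+j)z)$ for $0\le i\le h$ and $j\ge0$, by induction on $i+j$. It is trivial if $i=0$ or $j=0$. Otherwise, first apply the hypothesis $\mathcal P(a,3m,z)$.

- If it gives a clean family, apply the case $(i-1,j)$ in each block. Either some block yields a tower of depth $jm$, or the clean families combine into one with $2^{ia}$ blocks.
- If it gives a tower and $j=1$, take a subtower of depth $m$.
- If it gives a tower and $j\ge2$, apply the case $(i,j-1)$ in each block. Either some block yields the required clean family, or every block contains a tower of depth $(j-1)m$. In the latter case Lemma 5 applies with $ia$ in place of $a$, because $2^m>2K\cdot4^{ha}$.

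Taking $i=h$ and $j=3h$ proves (3).

Finally, set $h=2^{\lceil\sqrt{\log\lambda}\rceil}$ and $a_0=\lfloor\lambda/(9h)\rfloor$. For large $\lambda$ we have $ha_0\ge\lambda/18>\log(2K)$. Starting from $\mathcal P(a_0,9ha_0,1)$ and iterating (3), we obtain
$$\mathcal P\big(h^ka_0,\ 9h^{k+1}a_0,\ (4h)^k\big)\qquad\text{for all }k\ge0 .$$
Let $k$ be the largest integer with $(4h)^k\le\lambda$. Then $k\le\sqrt{\log\lambda}$ and $h^k>\lambda/(4^{k+1}h)$. Every $\lambda$-scaffold contains a clean family or a tower with at least $2^{h^ka_0}$ blocks. By Proposition 2, a transversal $S$ is $D_0$-faithful, and
$$\log|S|\ge h^ka_0\ge\frac{\lambda^2}{72\cdot4^kh^2}\ge\frac{\lambda^2}{288\cdot16^{\sqrt{\log\lambda}}}.\qquad∎$$
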